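# Batch Regularized Least Squares to First Order via Over-Relaxed Online Bregman Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online linearized Bregman iteration (OLBI) is a sparse least-mean-square (LMS) filter obtained by linearizing the losses in a regularized least-squares problem. We show that the linearization can be undone to first order. An over-relaxed, averaged form of OLBI stores two vectors, reads each sample once, and returns the batch solution for the same samples. The discrepancy is negligible compared with the standard local Gaussian width bound on the error of that solution. This holds for i.i.d. sub-Gaussian inputs of arbitrary unknown covariance, noise of bounded kurtosis, and every strongly convex regularizer, smooth or not, provided that the usual misadjustment bound $\mu$ tends to zero. The relative squared discrepancy is $O(\mu^{1/4})$ in probability. In fixed dimension the filter inherits the non-Gaussian limit laws of the lasso and of constrained least squares. For well-conditioned Gaussian inputs, bounded signal-to-noise ratio and $s$ nonzero taps out of $n$, it reproduces the lasso from $t\gg s\log^3 n$ samples. Conversely, averaging without over-relaxation can fail, and no one-pass algorithm with $n^2$ bits of memory can guarantee a relative squared discrepancy $o(\mu)$.**

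## I. INTRODUCTION

System identification starts from a stream of inputs $x_k\in\mathbb R^n$ and desired outputs $f_k$, and seeks weights $w$ with small losses $\ell_k(w)=\frac12(f_k-w^Tx_k)^2$. When the weights are expected to be sparse or otherwise structured, the reference estimate after $t$ samples is

$$\hat w=\operatorname{argmin}_w\Big\{\delta\sum_{k=1}^t\ell_k(w)+\Psi(w)\Big\},\tag{1}$$

where $\Psi$ is a convex regularizer. Solvers for (1) keep either the samples or an $n\times n$ correlation matrix [1], which is impractical for long filters.

Hu and Chklovskii [2] replaced each loss in (1) by its tangent. For $\Psi(w)=\gamma\|w\|_1+\frac12\|w\|_2^2$ this gives online linearized Bregman iteration (OLBI),

$$m_{k+1}=m_k+\delta(f_k-w_k^Tx_k)x_k,\qquad w_{k+1}=\operatorname{shrink}(m_{k+1},\gamma),\tag{2}$$

where $\operatorname{shrink}(a,\gamma)=\operatorname{sgn}(a)\max(|a|-\gamma,0)$ acts on each component. OLBI has the same order of cost as the LMS algorithm [3]. Its derivation raises a question: how much of (1) must be given up to reach that cost?

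Existing answers are of two kinds. For sparse and composite problems, one-pass algorithms have error bounds that hold up to constant factors [4-7]. Such bounds do not say that the output is close to $\hat w$ on the scale of the error of $\hat w$. Agreement in the leading constant or in the limit law is known for smooth problems [8-10], and for nondegenerate nonsmooth problems in fixed dimension [11, 12]. In those cases $\hat w$ is asymptotically linear in the noise. Sparse estimation at the noise level is different, because the noise decides which taps are active.

Here we prove that the nonlinear estimate (1) itself can be computed to first order in one pass. We assume i.i.d. samples with sub-Gaussian inputs and noise of bounded kurtosis, and a strongly convex $\Psi$. Let $r$ be the standard bound on the prediction error of $\hat w$, and let $\mu$ be the standard bound on the misadjustment of the online filter. Both are defined in Section IV. For small $\mu$, the output $\bar w$ of our algorithm satisfies, in probability,

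$$\|\hat w-w_*\|_C\le3r,\qquad\|\bar w-\hat w\|_C^2=O(\mu^{1/4})\,r^2 .$$

Here $w_*$ is the Wiener filter and $\|\cdot\|_C$ is the prediction norm. The constant does not depend on the dimension, the input covariance or the regularizer. Whenever the batch error is actually of order $r$, its leading constant and its limit law pass to the online filter. The theorem also covers targets that are not strongly convex, such as the lasso, at the cost of one explicit extra term.

Section II derives the algorithm, and Section III relates it to earlier work. Section IV proves the main theorem. Section V applies it to fixed-dimensional problems, norm penalties and the high-dimensional lasso. Section VI proves two converse results, and Section VII concludes.

## II. DERIVATION OF OVER-RELAXED OLBI

Let the pairs $(x_k,f_k)$ be i.i.d. Put $C=E[x_kx_k^T]$, which may be singular, and write $\langle a,b\rangle_C=a^TCb$ and $\|a\|_C^2=a^TCa$. Let $w_*$ be a Wiener filter, so that the noise $\varepsilon_k=f_k-w_*^Tx_k$ satisfies $E[\varepsilon_kx_k]=0$. The noise need not be independent of the input.

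Consider the first recursion in (2), with $m_1=0$ and with $w_k$ chosen from the past by any rule. Denote

$$\xi_k=w_k-w_*,\qquad e_k=\varepsilon_k-\xi_k^Tx_k,\qquad z_k=e_kx_k+C\xi_k .$$

The $z_k$ are martingale differences. Their sum splits into additive and multiplicative noise:

$$Z_k=\sum_{j\le k}z_j=G_k-Y_k,\qquad G_k=\sum_{j\le k}\varepsilon_jx_j,\qquad Y_k=\sum_{j\le k}(x_jx_j^T-C)\xi_j .$$

Let $\bar w_k=\frac1k\sum_{j\le k}w_j$ and $\bar\xi_k=\bar w_k-w_*$. Summing the recursion gives

$$m_{k+1}/\delta=Z_k-kC\bar\xi_k .\tag{3}$$

Thus $-m_{k+1}/\delta$ is the exact gradient at $\bar w_k$ of the first two terms of

$$F_k(w)=\tfrac k2\|w-w_*\|_C^2-\langle Z_k,w\rangle+\Psi(w)/\delta .\tag{4}$$

The function $F_k$ is a proxy for the batch cost. If we replace $kC$ by $\sum_{j\le k}x_jx_j^T$ and $Z_k$ by $G_k$, we obtain the cost in (1) divided by $\delta$, up to a constant.

By (3), the shrinkage step minimizes $F_k$ with its quadratic term linearized at $\bar w_k$. The running mean of OLBI therefore performs conditional gradient steps of length $1/(k+1)$ on $F_k$. These steps are too short, because $F_k$ changes on the same time scale. We make them about $\alpha$ times longer, and extrapolate $w_k$ so that (3) stays valid.

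**Algorithm 1** Over-relaxed OLBI, with $\delta>0$ and $\alpha\ge1$

**initialize**: $m_1=0$ and $\bar w_0=0$.

**for** $k=1,2,3,\dots$ **do**

$$\begin{aligned}
u_k&=\operatorname{argmin}_w\{\Psi(w)-\langle m_k,w\rangle\},\\
\bar w_k&=\bar w_{k-1}+\tfrac{\alpha}{k+\alpha-1}(u_k-\bar w_{k-1}),\\
w_k&=\bar w_k+\alpha(u_k-\bar w_k),\\
m_{k+1}&=m_k+\delta(f_k-w_k^Tx_k)x_k .
\end{aligned}\tag{5}$$

**end for**

The estimate after $t$ samples is $\bar w_{t+1}$. The second and third lines give $w_k=k\bar w_k-(k-1)\bar w_{k-1}$, so $\bar w_k$ is indeed the mean of $w_1,\dots,w_k$. It is also a convex combination of $u_1,\dots,u_k$, so $\Psi(\bar w_k)<\infty$.

Only $m_k$ and $\bar w_k$ are stored. For the $l_1$-$l_2$ regularizer, $u_k=\operatorname{shrink}(m_k,\gamma)$, and $\alpha=1$ gives back (2).

## III. COMPARISON WITH OTHER ONE-PASS ALGORITHMS

Table I lists the closest guarantees known to us.

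Table I. One-pass guarantees

| | Setting | Guarantee |
|---|---|---|
| [4-6] | Sparse weights, with conditions on the covariance | Lasso rate, up to constant or logarithmic factors |
| [7] | Any convex regularizer | Variance term of order $n/t$ |
| [8-10] | Smooth, strongly convex risk | Leading term of the batch error |
| [11, 12] | Fixed $n$, smooth active manifold, strict complementarity | Gaussian limit law of the batch estimate |
| Theorem 1 | Any strongly convex regularizer, any $n$ and $C$, sub-Gaussian inputs, $\mu\to0$ | The batch estimate, up to $o(r)$ |

Flammarion and Bach [7] observe that their bound gains nothing statistically from the regularizer, and leave such a gain to future work. Localized risk bounds for full-batch mirror descent are given in [13, 14].

Several ingredients of Algorithm 1 are known. OLBI is a form of dual averaging [15, 16], whose relation to conditional gradient methods is studied in [17]. Identity (3) is the least-squares case of the recursive gradient estimator of [10, 18]. That estimator was combined with conditional gradient steps in [19], with rate $t^{-1/2}$. The second line of (5) is polynomial-decay averaging [20]. On the batch side, the replacement of the sample covariance by $C$ is the first-order expansion of Bellec and Kuchibhotla [21], and we compare minimizers by a convexity argument as in [22].

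The new point is that, for $1\ll\alpha\ll1/\mu$, the iteration follows the minimizer of $F_k$ closely while $Y_k$ stays negligible.

## IV. CONVERGENCE ANALYSIS

We fix the number of samples $t$, put $\sigma^2=E[\varepsilon_k^2]>0$, and make two assumptions.

**(A1)** For some $K$, we have $E\exp\big((h^Tx_k)^2/K^2\big)\le2$ whenever $\|h\|_C\le1$, and $E[\varepsilon_k^4]\le K^4\sigma^4$.

**(A2)** $\Psi:\mathbb R^n\to[0,\infty]$ is lower semicontinuous and 1-strongly convex with respect to some norm $\|\cdot\|$. Also $\min\Psi=0$ and $\Psi(w_*)<\infty$.

Centered Gaussian inputs of any covariance, with Gaussian noise, satisfy (A1) with $K=2$. Infinite values of $\Psi$ encode constraints. With $\|\cdot\|_*$ the dual norm, define

$$M=\big(E\|x_k\|_*^4\big)^{1/2},\qquad\mu=\delta M+\frac{\Psi(w_*)}{\delta t\sigma^2}.\tag{6}$$

We write $E_k$ for expectation given the first $k-1$ samples. In the lemmas, $c$ denotes positive constants that depend only on $K$. By (A1),

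$$(E_k e_k^4)^{1/2}\le c\,(\sigma^2+\|\xi_k\|_C^2).\tag{7}$$

By (A2), the convex conjugate $\Psi^*$ satisfies $\Psi^*(0)=0$, $\nabla\Psi^*(m_k)=u_k$, and

$$\Psi^*(m+y)\le\Psi^*(m)+\langle\nabla\Psi^*(m),y\rangle+\tfrac12\|y\|_*^2 .\tag{8}$$

### A. Mean-square stability

**Lemma 1.** Let $V=\sum_{k=1}^{t+1}\|\xi_k\|_C^2$. If $\alpha\delta M$ is smaller than a constant depending on $K$, then $EV\le c\,\alpha\mu\sigma^2t$.

**Proof.** The map $\nabla\Psi^*$ is Lipschitz, so all iterates are square integrable. We use the usual potential of online learning [23],

$$D_k=\Psi^*(m_k)-\langle m_k,w_*\rangle+\Psi(w_*)\ge0,\qquad D_1=\Psi(w_*).$$

Since $E_k[e_kx_k]=-C\xi_k$, (7), (8) and the Cauchy–Schwarz inequality give

$$E_kD_{k+1}\le D_k-\delta\langle\xi_k,u_k-w_*\rangle_C+c\,\delta^2M(\sigma^2+\|\xi_k\|_C^2).$$

By (5), $u_k-w_*=\xi_k/\alpha+(1-1/\alpha)\bar\xi_k$. Since $\xi_k=k\bar\xi_k-(k-1)\bar\xi_{k-1}$,

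$$\langle\xi_k,\bar\xi_k\rangle_C\ge\tfrac k2\|\bar\xi_k\|_C^2-\tfrac{k-1}2\|\bar\xi_{k-1}\|_C^2 ,$$

so these inner products have a nonnegative sum. Summing over $k\le t+1$ yields

$$(\delta/\alpha)\,EV\le\Psi(w_*)+c\,\delta^2M\big((t+1)\sigma^2+EV\big).$$

The term with $EV$ on the right is absorbed on the left. ∎

For $\alpha=1$, the lemma bounds the time-averaged excess error of OLBI by $c\mu\sigma^2$. This is why we call $\mu$ the misadjustment bound.

### B. Tracking the proxy cost

Define $\pi_k=\prod_{j=k}^t\frac j{j+\alpha}$ and $\pi_{t+1}=1$. Comparison with $\alpha=1$, together with the identity $\pi_{k+1}-\pi_k=\alpha\pi_k/k$, gives

$$\pi_k\le\frac k{t+1},\qquad\sum_{k\le t}\frac{\pi_k}k\le\frac1\alpha,\qquad\sum_{k\le t}\pi_k\le\frac t\alpha .\tag{9}$$

**Lemma 2.** Let $\alpha\ge2$. For every realization of the data, every $k\le t$ and every $w$ with $\Psi(w)<\infty$,

$$\pi_{k+1}\big[F_k(\bar w_{k+1})-F_k(w)\big]\le\frac t{2\alpha}\|w-w_*\|_C^2+\frac V{2t}-\sum_{j\le k}\pi_j\langle z_j,\bar w_j-w\rangle .\tag{10}$$

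**Proof.** Put $\Gamma_k=F_k(\bar w_{k+1})-F_k(w)$. Then $\Gamma_0\le0$, because $\bar w_1=u_1$ minimizes $\Psi$.

By (3), the function $H(v)=F_k(v)-\frac k2\|v-\bar w_k\|_C^2$ equals $(\Psi(v)-\langle m_{k+1},v\rangle)/\delta$ plus a constant. It is convex and is minimized at $u_{k+1}$. Therefore

$$H(\bar w_{k+1})\le\tfrac k{k+\alpha}H(\bar w_k)+\tfrac\alpha{k+\alpha}H(w).$$

In terms of $F_k$, this reads

$$\Gamma_k\le\tfrac k{k+\alpha}\Big[F_k(\bar w_k)-F_k(w)-\tfrac\alpha2\|\bar w_k-w\|_C^2\Big]+\tfrac k2\|\bar w_{k+1}-\bar w_k\|_C^2 .$$

By (4),

$$F_k(\bar w_k)-F_k(w)=\Gamma_{k-1}+\tfrac12\|\bar\xi_k\|_C^2-\tfrac12\|w-w_*\|_C^2-\langle z_k,\bar w_k-w\rangle .$$

We have $\frac12\|\bar\xi_k\|_C^2\le\|\bar w_k-w\|_C^2+\|w-w_*\|_C^2$. Using $\alpha\ge2$, multiplying by $\pi_{k+1}$ and applying (9), we obtain

$$\pi_{k+1}\Gamma_k\le\pi_k\Big[\Gamma_{k-1}+\tfrac12\|w-w_*\|_C^2-\langle z_k,\bar w_k-w\rangle\Big]+\frac{k(k+1)}{2t}\|\bar w_{k+1}-\bar w_k\|_C^2 .$$

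Finally,

$$k(k+1)\|\bar w_{k+1}-\bar w_k\|_C^2=\|\xi_{k+1}\|_C^2+k\|\bar\xi_k\|_C^2-(k+1)\|\bar\xi_{k+1}\|_C^2 ,$$

and these terms add up to at most $V$. Summation proves (10). ∎

Because (10) is deterministic, $w$ may depend on the whole sample.

### C. Gradient noise

Let $g\sim N(0,C)$. Let $\mathcal H$ be a compact set containing $0$, with Gaussian width $\omega=E\sup_{h\in\mathcal H}\langle g,h\rangle$, and suppose that $\|h\|_C\le\rho$ on $\mathcal H$. We use two published results.

*Talagrand's comparison theorem* [24, Theorems 8.5.5 and 8.6.1]. Suppose that a continuous process with $X_0=0$ satisfies $P(|X_h-X_{h'}|>y\|h-h'\|_C)\le2e^{-y^2/S}$ for all $h,h'$ and $y>0$. Then $\sup_{\mathcal H}|X_h|\le c\sqrt S(\omega+y\rho)$ with probability at least $1-2e^{-y^2}$.

*The matrix deviation inequality* [24, Theorem 9.1.1]. Under (A1),

$$E\sup_{h\in\mathcal H}\Big|\Big(\sum_{k\le t}(h^Tx_k)^2\Big)^{1/2}-\sqrt t\,\|h\|_C\Big|\le c\,\omega .\tag{11}$$

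**Lemma 3.** Let $a_k$ be a function of the first $k$ samples, with $\nu_k^2=(E_ka_k^4)^{1/2}<\infty$. Put $W_k=\sum_{j\le k}(a_jx_j-E_j[a_jx_j])$. For $S>0$, let $\mathcal A$ be the event $\sum_{k\le t}(a_k^2+\nu_k^2)\le S$. Then, for every $y>0$,

$$P\Big(\mathcal A\ \text{ and }\ \max_{k\le t}\sup_{h\in\mathcal H}|\langle W_k,h\rangle|>c\sqrt S\,(\omega+y\rho)\Big)\le2e^{-y^2}.$$

**Proof.** We use the inequalities $e^v\le1+v+\frac12v^2e^{|v|}$, $\;1-e^{-v^2}\le|v|$ and $|ab|-K^2a^2\le b^2/(4K^2)$. For real $a,b$ they give

$$e^{ab-K^2a^2}\le1+ab+a^2\Big(K|b|+\tfrac12b^2e^{b^2/(4K^2)}\Big).$$

Take $b=h^Tx_k$ with $\|h\|_C=1$, and $a=\theta a_k$ with $\theta$ real. By (A1), the expression in parentheses has second moment at most $c$. The Cauchy–Schwarz inequality gives

$$E_ke^{ab-K^2a^2}\le\exp\big(E_k[ab]+c\,\theta^2\nu_k^2\big).$$

Hence $\exp\big(\theta\langle W_k,h\rangle-c\,\theta^2\sum_{j\le k}(a_j^2+\nu_j^2)\big)$ is a nonnegative supermartingale.

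Put $X_h=1_{\mathcal A}\max_k|\langle W_k,h\rangle|$. The maximal inequality, optimized over $\theta$, gives $P(X_h>y\|h\|_C)\le2e^{-y^2/(cS)}$ for every $h$. (If $\|h\|_C=0$, then $X_h=0$ almost surely.) Since $|X_h-X_{h'}|\le X_{h-h'}$, Talagrand's theorem applies. ∎

### D. Deviation from the batch solution

The population version of (1) is

$$Q(w)=\tfrac12\|w-w_*\|_C^2+\frac{\Psi(w)}{\delta t},\qquad w_\Psi=\operatorname{argmin}Q .$$

Its bias is $\xi_\Psi=w_\Psi-w_*$. For $r>0$, take

$$\mathcal H=\{h:\ Q(w_\Psi+h)\le Q(w_\Psi)+r^2\},$$

and let $\omega$ be the Gaussian width of this compact convex set. We call $r$ *admissible* if

$$r\ge\|\xi_\Psi\|_C,\qquad tr^2\ge\sigma^2,\qquad\sqrt t\,r^2\ge\sigma\omega .\tag{12}$$

For $\kappa>1$, let $\mathcal N$ be the event

$$\max_{k\le t}\sup_{h\in\mathcal H}\langle G_k,h\rangle\le tr^2/\kappa .\tag{13}$$

These are localization conditions of the kind used to bound the error of batch least squares; see, for example, [25]. They do not involve the online iterates.

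Such radii always exist. On $w_\Psi+\mathcal H$ we have $Q\le Q(w_*)+r^2\le\mu\sigma^2+r^2$, so $\Psi\le\delta t(\mu\sigma^2+r^2)$ there. Apply (8) to sums of randomly signed inputs. The central limit theorem and Fatou's lemma then give $E\Psi^*(yg)\le y^2M/2$. Combining this with $y\langle g,w\rangle\le\Psi(w)+\Psi^*(yg)$ and optimizing over $y$ proves the first of the bounds

$$\omega^2\le2\mu t(\mu\sigma^2+r^2),\qquad\|\xi_\Psi\|_C^2\le2\mu\sigma^2 .\tag{14}$$

The second follows from $Q(w_\Psi)\le Q(w_*)$. Next, apply Lemma 3 with $a_k=\varepsilon_k$ and $S=(2+K^2)\sigma^2t$, together with Chebyshev's inequality. This gives

$$P(\mathcal N)\ge1-2e^{-y^2}-K^4/t\quad\text{whenever}\quad\sqrt t\,r^2\ge c\,\kappa\sigma(\omega+yr).\tag{15}$$

By (14), for $y\ge1$ both (12) and the condition in (15) hold for some $r^2\le c\,\kappa^2(\mu+y^2/t)\sigma^2$. In structured problems $r$ can be far smaller.

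We allow the batch problem to use a regularizer $\tilde\Psi$ different from $\Psi$. Let $\tilde\Psi$ be convex and finite exactly where $\Psi$ is finite. Define

$$\hat F=\sum_{k\le t}\ell_k+\frac{\tilde\Psi}\delta,\qquad\eta=\sup_{h\in\mathcal H}\frac{|(\tilde\Psi-\Psi)(w_\Psi+h)-(\tilde\Psi-\Psi)(w_\Psi)|}{\delta tr^2}.$$

Problem (1) is the case $\tilde\Psi=\Psi$, where $\eta=0$.

**Theorem 1.** Assume (A1) and (A2). Let $\alpha\ge2$, $\kappa>1$ and $0<p<1$, and let $r$ be admissible. Put

$$\zeta=\alpha^{-1/2}+(\alpha\mu)^{1/2}+\eta .$$

There is a constant $c$, depending only on $K,\kappa,p$, with the following property. If $c\zeta\le1$, then with probability at least $P(\mathcal N)-p$ every minimizer $\hat w$ of $\hat F$ satisfies

$$\|\hat w-w_*\|_C\le3r,\qquad\|\bar w_{t+1}-\hat w\|_C^2\le c\,\zeta r^2,\qquad\hat F(\bar w_{t+1})-\hat F(\hat w)\le c\,\zeta tr^2 .\tag{16}$$

For problem (1), the choice $\alpha=\mu^{-1/2}$ gives $\zeta=2\mu^{1/4}$.

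**Proof.** Constants $c$ may now depend on $K,\kappa,p$, and $\zeta$ is small in terms of them. Put $L=tr^2$ and

$$\mathcal Q(h)=t\,[Q(w_\Psi+h)-Q(w_\Psi)]=\tfrac t2\|h\|_C^2+\mathcal P(h).$$

The function $\mathcal P$ is convex with $\mathcal P(0)=0$, and $\mathcal P\ge0$ by the optimality of $w_\Psi$. Thus $\mathcal H=\{\mathcal Q\le L\}$, and $\|h\|_C\le\sqrt2\,r$ on $\mathcal H$. We have

$$\sigma^2\le L,\qquad\sigma\sqrt t\,(\omega+r)\le2L,\qquad\omega^2\le4\mu L .\tag{17}$$

The first two bounds follow from (12). The third follows from (12) if $r^2\le\mu\sigma^2$, and from (14) otherwise.

*Step 1: all noise terms other than $G_k$ are small on $\mathcal H$.* Put $\Delta=\sum_{k\le t}x_kx_k^T-tC$ and $\tilde Z=\sum_{k\le t}\pi_kz_k$. We claim that, with probability at least $1-p/2$, we have $V/t\le c\zeta^2L$ and

$$|\langle Y_k,h\rangle|+|\langle\tilde Z,h\rangle|+|\xi_\Psi^T\Delta h|+|h^T\Delta h|\le c\,\zeta L\qquad(h\in\mathcal H,\ k\le t).\tag{18}$$

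The bound on $V$ follows from Lemma 1 and Markov's inequality.

For the first three terms of (18), apply Lemma 3 with $a_k=\xi_k^Tx_k$, with $a_k=\pi_ke_k$, and with $a_k=\xi_\Psi^Tx_k$. By Lemma 1, (7), (9) and (14), in each case

$$E\sum_{k\le t}(a_k^2+\nu_k^2)\le c\,(\alpha^{-1}+\alpha\mu)\sigma^2t\le c\,\zeta^2\sigma^2t .$$

By Markov's inequality we may take $S=c\zeta^2\sigma^2t$, and (17) gives the claim.

For the last term, (11) and Markov's inequality give the bound $c\,\omega(\sqrt L+\omega)$. By (17) this is at most $c\sqrt\mu\,L$.

Let $\mathcal E$ be the intersection of $\mathcal N$ with the event of this step.

*Step 2: a lower bound on $F_k$.* Put $\beta=(1+1/\kappa)/2<1$. On $\mathcal E$, (13) and (18) give $\langle Z_k,h\rangle\le\beta L$ for $h\in\mathcal H$. If $L<\mathcal Q(h)<\infty$, then $hL/\mathcal Q(h)\in\mathcal H$ by convexity. Hence $\langle Z_k,h\rangle\le\beta(L+\mathcal Q(h))$ for every $h$. Applying this to $(k/t)h$ gives

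$$\langle Z_k,h\rangle\le\beta\Big(\frac{Lt}k+\frac k2\|h\|_C^2+\mathcal P(h)\Big).$$

By (4),

$$F_k(w_\Psi+h)-F_k(w_\Psi)=\tfrac k2\|h\|_C^2+\mathcal P(h)-(t-k)\langle\xi_\Psi,h\rangle_C-\langle Z_k,h\rangle .$$

The third term on the right has absolute value at most

$$tr\|h\|_C\le\frac{(1-\beta)k}4\|h\|_C^2+\frac{Lt}{(1-\beta)k}.$$

Therefore, on $\mathcal E$ and for $1\le k\le t$,

$$F_k(w_\Psi+h)-F_k(w_\Psi)\ge\frac{(1-\beta)k}4\|h\|_C^2-\frac{2Lt}{(1-\beta)k}.\tag{19}$$

*Step 3: the martingale in (10) is small.* Put $h_k=\bar w_k-w_\Psi$ and $N_k=\sum_{j\le k}\pi_j\langle z_j,h_j\rangle$. Let $\chi_k$ be the indicator of the inequality

$$k\pi_k\|h_k\|_C^2\le48L/(1-\beta)^2 .$$

Both $h_k$ and $\chi_k$ depend only on the first $k-1$ samples. So $N_k'=\sum_{j\le k}\chi_j\pi_j\langle z_j,h_j\rangle$ is a martingale.

By (A1) and (7), $E_k\langle z_k,h_k\rangle^2\le c\,(\sigma^2+\|\xi_k\|_C^2)\|h_k\|_C^2$. Then (9) and Lemma 1 give

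$$E(N_t')^2\le cL\sum_{k\le t}\frac{\pi_k}k\big(\sigma^2+E\|\xi_k\|_C^2\big)\le cL\sigma^2(\alpha^{-1}+\alpha\mu)\le c\,\zeta^2L^2 .$$

By Doob's inequality, $\max_k|N_k'|\le c\zeta L$ with probability at least $1-p/2$. From now on we work on the intersection of this event with $\mathcal E$. It has probability at least $P(\mathcal N)-p$. Since $\zeta$ is small, $\max_k|N_k'|\le L$ and $V/t\le L$ there.

We show by induction that every $\chi_k$ equals one. First, $\pi_1\|h_1\|_C^2\le2(V+r^2)/t\le4L$, so $\chi_1=1$. If $\chi_1=\dots=\chi_k=1$, then $N_k=N_k'$, and the right side of (10) at $w=w_\Psi$ is at most $2L$. Combining this with (19) and $\pi_{k+1}t/k\le2$ gives

$$k\pi_{k+1}\|h_{k+1}\|_C^2\le24L/(1-\beta)^2 ,$$

so $\chi_{k+1}=1$. We conclude that

$$|N_t|=|N_t'|\le c\,\zeta L .\tag{20}$$

*Step 4: both estimates nearly minimize the same function.* Put $\Phi(h)=\mathcal Q(h)-\langle G_t,h\rangle$, and let $h^\circ$ minimize $\Phi$ on $\mathcal H$. Then $\Phi(h^\circ)\le0$. Since $\Phi-\frac t2\|\cdot\|_C^2$ is convex,

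$$\Phi(h)-\Phi(h^\circ)\ge\tfrac t2\|h-h^\circ\|_C^2\qquad(h\in\mathcal H).\tag{21}$$

Suppose that a convex function $F$ with $F(0)=0$, and a point $h$ with $\mathcal Q(h)<\infty$, satisfy

$$\sup_{\mathcal H}|F-\Phi|\le c\,\zeta L,\qquad F(h)\le F(h^\circ)+c\,\zeta L .\tag{22}$$

Then $F(h)\le2c\zeta L$, and we claim that $h\in\mathcal H$. Otherwise $\mathcal Q(\theta h)=L$ for some $\theta\in(0,1)$, because a lower semicontinuous convex function is continuous on any segment where it is finite. Convexity gives $F(\theta h)\le2c\zeta L$, whereas (13) gives $F(\theta h)\ge(1-1/\kappa-c\zeta)L$. This is impossible for small $\zeta$. Consequently, by (21) and (22),

$$h\in\mathcal H,\qquad\Phi(h)-\Phi(h^\circ)\le3c\,\zeta L,\qquad\|h-h^\circ\|_C^2\le6c\,\zeta r^2 .\tag{23}$$

For the online estimate, take $h=h_{t+1}$ and

$$F=F_t(w_\Psi+\cdot)-F_t(w_\Psi)=\Phi+\langle Y_t,\cdot\rangle .$$

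The first condition in (22) follows from (18). For the second, apply (10) with $k=t$ and $w=w_\Psi+h^\circ$, noting that $\|w-w_*\|_C\le3r$. By (18) and (20),

$$F(h_{t+1})-F(h^\circ)\le\frac{9L}{2\alpha}+\frac V{2t}-N_t+\langle\tilde Z,h^\circ\rangle\le c\,\zeta L .$$

For the batch estimate, take $h=\hat w-w_\Psi$ and $F=\hat F(w_\Psi+\cdot)-\hat F(w_\Psi)$. Expanding the squares gives, for $v\in\mathcal H$,

$$|F(v)-\Phi(v)|\le|\xi_\Psi^T\Delta v|+\tfrac12|v^T\Delta v|+\eta L\le c\,\zeta L .$$

The second condition in (22) holds because $\hat w$ is a minimizer.

Thus (23) holds for both points. Its first part gives $\|\hat w-w_*\|_C\le3r$. Its third part gives the bound on $\|\bar w_{t+1}-\hat w\|_C$. Its second part and the last display give the bound on $\hat F$. ∎

## V. APPLICATIONS

In this section $t\to\infty$, and the parameters of Algorithm 1 may depend on $t$.

### A. Fixed filter length

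**Corollary 1.** Fix $n$ and a data distribution satisfying (A1), with $C$ nonsingular. Let $J_t:\mathbb R^n\to[0,\infty]$ be lower semicontinuous and convex, with $J_t(0)=0$. Suppose that $J_t$ has a subgradient of length $O(t^{-1/2})$ at $w_*$. Let $\hat w$ minimize $\frac1t\sum_{k\le t}\ell_k+J_t$. Run Algorithm 1 with $\Psi=\delta tJ_t+\frac12\|\cdot\|_2^2$, where $\delta\sqrt t\to\infty$, $\alpha\to\infty$ and $\alpha\delta\to0$. Then

$$\sqrt t\,(\bar w_{t+1}-\hat w)\to0\quad\text{in probability.}$$

**Proof.** The subgradient inequality between $w_*$ and $0$ gives $J_t(w_*)=O(t^{-1/2})$, so $\mu=O(\delta)$. The function $Q$ has a subgradient of length $O(t^{-1/2})$ at $w_*$, so $\|\xi_\Psi\|_C=O(t^{-1/2})$.

Take $r=A/\sqrt t$ and $\kappa=2$. Since $\omega\le\sqrt{2n}\,r$, this radius is admissible for large $A$. Kolmogorov's inequality gives $P(\mathcal N)\ge1-O(A^{-2})$. With $\tilde\Psi=\delta tJ_t$ we have $\eta=O(1/(\delta\sqrt t))$. Hence $\zeta\to0$. Apply Theorem 1, and then let $A\to\infty$ and $p\to0$. ∎

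For $J_t=at^{-1/2}\|\cdot\|_1$, the regularizer is that of OLBI, with $\gamma=a\delta\sqrt t$. The filter then has the limit law of the lasso found in [26]. If $J_t$ is the indicator of a closed convex set containing $0$ and $w_*$, the filter has the limit law of constrained least squares [27]. The set may have any shape, and $w_*$ may lie anywhere on its boundary.

### B. Norm penalties in high dimension

Now the dimension, the distribution and the norm $\|\cdot\|$ may change with $t$, while (A1) holds with fixed $K$. Let $\hat w$ minimize $\frac1t\sum_{k\le t}\ell_k+\lambda\|\cdot\|$.

Let $\psi\ge0$ be differentiable and 1-strongly convex for this norm, with $\psi(0)=0$ and $\|\nabla\psi(w)\|_*\le\Omega\|w\|$. We measure the structure of $w_*$ by a number $d$ such that, for a fixed $\theta\in(0,1]$,

$$\|w_*+v\|\ge\|w_*\|+\theta\|v\|-\sqrt d\,\|v\|_C\quad\text{for all }v .\tag{24}$$

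If $C\succeq\phi I$, then (24) holds with $\theta=1$ and $d=4s/\phi$ for the $l_1$ norm and $s$ nonzero taps. The same values work for the group norm and $s$ nonzero groups.

**Corollary 2.** Assume (24) and $t\lambda^2d\ge\sigma^2$. Suppose that, for a fixed $\kappa>1$,

$$\theta\lambda\ge\kappa\sigma E\|g\|_*/\sqrt t,\qquad P\Big(\max_{k\le t}\|G_k\|_*\le\theta\lambda t/\kappa\Big)\to1 .\tag{25}$$

Put $B=\|w_*\|+\lambda d$ and $\tau=\Omega B/(\delta t\lambda)$. Run Algorithm 1 with $\Psi=\delta t\lambda\|\cdot\|+\psi$. If $\alpha\to\infty$, $\alpha(\delta M+\lambda B/\sigma^2)\to0$ and $\tau\to0$, then

$$\|\bar w_{t+1}-\hat w\|_C^2=o_P(\lambda^2d).$$

**Proof.** Since $\psi(w_*)\le\Omega B^2$, we have $\mu\le\delta M+(1+\tau)\lambda B/\sigma^2$. By (24) and the convexity of $\psi$,

$$Q(w_*+v)-Q(w_*)\ge\tfrac12\|v\|_C^2-\lambda\sqrt d\,\|v\|_C+(\theta-\tau)\lambda\|v\| .$$

The left side is at most $0$ at $v=\xi_\Psi$, and at most $r^2$ on $\xi_\Psi+\mathcal H$. For large $t$ it follows that $\|\xi_\Psi\|_C\le2\lambda\sqrt d$, that $\|\xi_\Psi\|=O(\lambda d)$, and that

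$$(\theta-\tau)\lambda\|h\|\le r^2+\lambda^2d\qquad(h\in\mathcal H).$$

Take $r^2=A\lambda^2d$, with a fixed $A\ge4$ such that $1+1/A<\sqrt\kappa$. For large $t$, we have $\|h\|\le\sqrt\kappa\,r^2/(\theta\lambda)$ on $\mathcal H$. By (25), $r$ is admissible, and (13) holds with $\sqrt\kappa$ in place of $\kappa$ with probability tending to one.

On $w_\Psi+\mathcal H$ we have $\|\nabla\psi\|_*=O(\Omega B)$. So $\tilde\Psi=\delta t\lambda\|\cdot\|$ gives $\eta=O(\tau)$. Theorem 1 applies with $\zeta\to0$. ∎

### C. The lasso with colored input

For the $l_1$ norm we use the $p$-norm potential [16, 28]. Let $q=2\log n$ and $q'=q/(q-1)$, and put $\psi(w)=\frac12e(q-1)\|w\|_{q'}^2$. This function is 1-strongly convex for $\|\cdot\|_1$, and we may take $\Omega=2e\log n$. The first line of (5) becomes

$$y=\operatorname{shrink}(m_k,\delta t\lambda),\qquad u_{k,i}=\frac{\operatorname{sgn}(y_i)\,|y_i|^{q-1}}{e(q-1)\|y\|_q^{q-2}},\tag{26}$$

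with $u_k=0$ if $y=0$. The cost is still $O(n)$ per sample.

**Corollary 3.** Let $x_k\sim N(0,C)$, where $C_{ii}\le1$ and the eigenvalues of $C$ lie in $[\phi,1/\phi]$ for a fixed $\phi>0$. Let the noise be centered Gaussian and independent of the input. Let $w_*$ have $s\ge1$ nonzero taps, with $\|w_*\|_2=O(\sigma)$. Suppose that $n\to\infty$ and $t/(s\log^3n)\to\infty$.

Let $\hat w$ be the lasso with $\lambda=a\sigma\sqrt{2\log n/t}$, for any fixed $a>1$. Run Algorithm 1 with (26), with $\sqrt{s\log n/t}\ll\delta\ll1/\log n$, and with $\alpha=(\delta\log n)^{-1/2}$. Then $\|\bar w_{t+1}-\hat w\|_2^2=o_P(\lambda^2s)$. If every nonzero tap has magnitude at least $\lambda$, then also

$$\frac{\|\bar w_{t+1}-\hat w\|_2}{\|\hat w-w_*\|_2}\to0\quad\text{in probability.}\tag{27}$$

**Proof.** Take $\theta=1$, $d=4s/\phi$ and $1<\kappa<a$. We have $E\|g\|_\infty\le\sqrt{2\log(2n)}$. Given the noise, each coordinate of $G_k$ is a Gaussian martingale with total variance at most $\sum_k\varepsilon_k^2=(1+o_P(1))\sigma^2t$. The maximal inequality and a union bound prove (25).

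Moreover $M=O(\log n)$ and $B=O(\sigma\sqrt s)$. Both $\lambda B/\sigma^2$ and $\delta\tau$ are $O(\sqrt{s\log n/t})$. So Corollary 2 gives the first claim.

For (27), let $\Lambda(v)$ be the lasso cost at $w_*+v$ minus its cost at $w_*$. At the deterministic point $v=-\phi\lambda\operatorname{sgn}(w_*)$:

- the quadratic term is at most $(1+o_P(1))\phi\lambda^2s/2$;
- the noise term is $o_P(\lambda^2s)$;
- the penalty term is $-\phi\lambda^2s$.

Hence $\min\Lambda\le-\phi\lambda^2s/3$ with probability tending to one. When $\|G_t\|_\infty\le\lambda t$, we also have $\Lambda(v)\ge-2\lambda\sqrt s\,\|v\|_2$ for every $v$. Therefore $\|\hat w-w_*\|_2\ge\phi\lambda\sqrt s/6$ with probability tending to one. ∎

Under (27), the squared deviations of the online filter and of the batch lasso have a ratio tending to one. The filter never estimates $C$.

## VI. LIMITS OF ONE-PASS FILTERING

### A. Averaging alone is not enough

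Corollary 1 is false for $\alpha=1$, that is, for the running mean of the original OLBI.

**Theorem 2.** Let $n=1$, let $x_k=\pm1$ with equal probability, and let $f_k\sim N(0,1)$ be independent of $x_k$. Take $J_t(w)=at^{-1/2}|w|$ with a fixed $a>0$, and define $\Psi$ and $\hat w$ as in Corollary 1. If $\alpha=1$, $\delta\le1$ and $\delta t\to\infty$, then

$$\liminf_{t\to\infty}P\big(\sqrt t\,(\bar w_{t+1}-\hat w)\ge a/3\big)>0 .$$

**Proof.** Put $b=a\sqrt t$ and $S_k=k\bar w_k$. Then $S_1=0$, and

$$S_{k+1}=S_k+\delta\operatorname{shrink}(G_k-S_k,b),\qquad t\hat w=\operatorname{shrink}(G_t,b).$$

The right side of the recursion is nondecreasing in both $S_k$ and $G_k$. Consider the event that

- $G_k\ge-b$ for $k<t/3$;
- $G_k\ge3b$ for $t/3\le k\le2t/3$;
- $G_k\ge b$ for $2t/3<k\le t$, and $G_t\le2b$.

By Donsker's theorem its probability stays bounded away from zero.

On this event, $S_k\ge0$ during the first period. During the second period $S_k$ dominates the iteration $S\mapsto S+\delta(2b-S)$ started at $0$. Since $\delta t\to\infty$, it ends that period above $3b/2$. It stays at least $3b/2$ afterwards, because $\operatorname{shrink}(b-3b/2,b)=0$. Thus $(t+1)\bar w_{t+1}\ge3b/2$, whereas $t\hat w\le b$. ∎

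### B. A power of the misadjustment is unavoidable

Quadratic memory lower bounds for streaming regression are known [29]. The next result identifies a scale below which $\hat w$ cannot be reproduced.

**Theorem 3.** Let $n$ be even and sufficiently large, and let $t\ge16n$ be even. Let $x_k\sim N(0,I)$ and $f_k\sim N(0,1)$ be independent. Let $\hat w$ solve (1) with $\Psi=\frac12\|\cdot\|_2^2$ and $\delta=1/t$. If a one-pass algorithm, possibly randomized, keeps at most $n^2$ bits between samples, then its output $w$ satisfies

$$P\big(\|w-\hat w\|_2^2\ge c_0(n/t)^2\big)\ge1/3$$

for an absolute constant $c_0>0$.

**Proof.** Fix the random seed of the algorithm. Draw the first half of the data. Then draw an alternative first half, conditionally independent and identically distributed given the memory state at time $t/2$. Append the same second half to both. Each of the two streams has the correct distribution, and they produce the same output. It suffices to show that their batch solutions $\hat w,\hat w'$ are at distance of order $n/t$ or more with probability at least $2/3$.

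Let $A_1,A_1',A_2$ be the matrices $\sum x_kx_k^T$ of the three halves. By the standard bound on Gaussian singular values, their eigenvalues lie in $[t/8,t]$ with probability $1-o(1)$.

Split the input matrix of the first half into two groups of $n/2$ columns, $U_1$ and $U_2$. Condition on $U_1$, and suppose that $U_1^TU_1\succeq(t/8)I$. The block $U_1^TU_2$ of $A_1$ is then Gaussian in dimension $n^2/4$, with covariance at least $(t/8)I$. We multiply the maximum of its density by the volume of a ball. For every fixed matrix $A$ this gives

$$P\big(\|A_1-A\|_F\le n\sqrt t/320,\ A_1\succeq(t/8)I\big)\le2^{-5n^2/4}.$$

Conditioning on a memory state multiplies this bound by at most the reciprocal of the probability of that state. Averaging over the $2^{n^2}$ states, we obtain

$$P\big(\|A_1-A_1'\|_F\le n\sqrt t/320,\ A_1\succeq(t/8)I\big)\le2^{-n^2/4}.$$

Put $R=(A_1+A_2+tI)^{-1}$, and define $R'$ likewise with $A_1'$. Condition on everything except the outputs $f_k$ of the second half. Then $\hat w-\hat w'$ is Gaussian with covariance $(R-R')A_2(R-R')$. Since $R-R'=R(A_1'-A_1)R'$, with probability $1-o(1)$ the trace $v^2$ of this covariance satisfies

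$$v^2\ge\frac t8\cdot\frac{\|A_1-A_1'\|_F^2}{81t^4}\ge c_1\frac{n^2}{t^2}$$

for an absolute $c_1>0$. Any Gaussian vector $X$ whose covariance has trace $v^2$ obeys

$$P(\|X\|_2\le\theta v)\le e\,E\exp\big(-\|X\|_2^2/(\theta v)^2\big)\le e\,(1+2/\theta^2)^{-1/2}\le2\theta .$$

Taking $\theta=1/10$ completes the proof. ∎

In this example $\mu$ is of order $n/t$, and (12) and (15) hold with $r^2$ of order $n/t$. The relative squared discrepancy is therefore at least a constant multiple of $\mu$. It does not vanish when $t/n$ stays bounded.

## VII. CONCLUSION

We showed that the accumulator of OLBI holds the exact gradient of a proxy for the batch cost, and that over-relaxation lets the averaged weights follow the minimizer of that proxy. For i.i.d. sub-Gaussian inputs and a small misadjustment bound, this reproduces regularized least squares to first order with two stored vectors.

Several questions remain open. The best exponent of $\mu$ is not determined: our upper bound has exponent $1/4$, and our lower bound has exponent $1$. The discrepancy is measured against the radius $r$, which can exceed the true batch error in some problems. The output is close to a sparse batch solution but need not have the same support. Finally, the proofs use independent input vectors and do not cover a tapped delay line.
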